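\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bu}{\boldsymbol{u}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Centralized Group Equitability and Individual Envy-Freeness\\ under Multiple Allocator Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allocator who divides indivisible items among $n$ agents in predefined groups may have to treat the groups equally, per member, in several units at once, such as money and space. We ask how much individual envy this requires. All valuations are nonnegative and additive, and the allocator has $d$ of them. We seek allocations that are \emph{envy-free up to $\ell$ items} (EF$\ell$) for the agents and \emph{centralized group equitable up to $c$ items} (CGEQ$c$) in each allocator valuation.

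For one binary allocator valuation, EF1+CGEQ1 allocations are known to exist. We show that with two binary valuations and three groups of equal size, EF1 can force $c\ge n/12$. Our main result is that an EF$(12d+10)$+CGEQ$(11d)$ allocation always exists, for any number of agents, items and groups and any group sizes. Both parameters are optimal up to constant factors: a guarantee for all instances needs $\ell\ge d$ and $c\ge d-1$. Even for large groups of equal size, a bound on $c$ independent of $n$ needs $\ell\ge\lfloor d/4\rfloor$ if the number of groups is unrestricted. With $k$ groups of at least $5d$ agents each, however, $\ell=7k+4$ suffices for $c=11d$, however large $d$ is. The upper bounds are existence results and use a fixed-point theorem.
\end{abstract}

\section{Introduction}

In the fair division of indivisible items, the standard guarantee to an individual is envy-freeness up to one item (EF1), which can always be achieved \citep{lipton,budish}. The institution that hands out the items usually has obligations too. A university answers to its departments as well as to its staff, and a city to its districts as well as to its households.

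\medskip\noindent\textbf{Centralized Allocator's Preference.}
Wang, Li, Wei, Chan and Li \citep{wang} model such an institution as a centralized allocator with her own additive valuation. Their notion of centralized group equitability up to one item (CGEQ1) asks that all groups receive the same value per member, up to the removal of one item. The tolerance is one item for a whole group, however large the group is. Balancing the individual bundles is therefore not enough, because small individual errors can add up within a group. Wang et al.\ prove that EF1+CGEQ1 allocations exist when the agents have identical valuations, when the agents and the allocator rank the items alike, and when the allocator's valuation is binary.

\medskip\noindent\textbf{Our Study: Several Units of Account.}
The allocator's valuation in \citep{wang} expresses a standardized unit, and investment value, money and space are offered as examples. An allocator is often accountable in more than one of these. Departments compare both the floor area and the running cost of their offices. Districts compare the value of their housing units, the number of bedrooms, and the number of accessible units. Equality in a combined score does not give equality in any of its parts. We therefore give the allocator $d$ valuations and require group equitability in each.

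\begin{table}[tb]
\centering\small
\begin{tabular}{lll}
\toprule
Groups & Necessary & Sufficient, with $c=11d$ (Thm \ref{thm:main})\\
\midrule
Arbitrary & $\ell\ge d$, $c\ge d-1$ (Thm \ref{thm:unequal}) & $\ell=12d+10$\\
Two, the smaller of size $w$ & $\ell\ge\lceil d/w\rceil$, $c\ge d-1$ (Thm \ref{thm:unequal}) & $\ell=\lceil 5d/w\rceil+17$\\
Equal size $\ge 5d$ & $\ell\ge\lfloor d/4\rfloor$ (Thm \ref{thm:equal}) & $\ell=7d+11$\\
At most $k$, of equal size $\ge 5d$ & $\ell=\Omega(\sqrt{\min\{d,k\}})$ (Thm \ref{thm:equal}) & $\ell=7\min\{d+1,k\}+4$\\
\bottomrule
\end{tabular}
\caption{EF$\ell$+CGEQ$c$ guarantees for additive valuations, with $d$ allocator valuations and with $\ell,c$ independent of the numbers of agents and items. The bounds on $\ell$ in the first three rows, and on $c$ in the first two, match up to constant factors.}
\label{tab:results}
\end{table}

\subsection{Our Contribution}

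Let EF$\ell$ and CGEQ$c$ be the versions of the two notions in which $\ell$ and $c$ items may be removed. Throughout, all valuations are nonnegative and additive, and every item must be allocated. We study the following question.

\begin{quote}
\emph{How much envy must $n$ agents tolerate so that their groups can be made equitable in $d$ valuations, up to a number of items that does not grow with $n$?}
\end{quote}

In the worst case the answer is $\Theta(d)$ items. Table~\ref{tab:results} collects the bounds.

\begin{itemize}
\item \textbf{A second valuation breaks EF1.} With two binary allocator valuations and three groups of equal size, EF1 can force $c\ge n/12$ (Theorem~\ref{thm:two}). The two valuations agree with a single ranking of the items, so this also rules out an ordinal version of EF1+CGEQ1 in the original model.

\item \textbf{Linear envy is necessary.} For groups of equal size, however large, $\ell<\lfloor d/4\rfloor$ can force $c$ to grow linearly with the group size (Theorem~\ref{thm:equal}). This construction uses exponentially many groups in $d$. For unequal sizes, two groups already force $\ell\ge d$ and $c\ge d-1$ (Theorem~\ref{thm:unequal}).

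\item \textbf{Linear envy is sufficient.} Our main result (Theorem~\ref{thm:main}) is that every instance with $k$ groups of size at least $w$ has an EF$\ell$+CGEQ$(11d)$ allocation with
\[
\ell=7\min\{d+1,k\}+3+\lceil 5d/w\rceil\le 12d+10 .
\]
For example, two groups of at least $5d$ agents can be balanced in $d$ valuations with envy up to $18$ items, for every $d$.
\end{itemize}

We do not claim a polynomial-time algorithm for Theorem~\ref{thm:main}. Our results also do not decide the question of \citep{wang} whether EF1+CGEQ1 allocations always exist when $d=1$.

Section~\ref{sec:prelim} gives the definitions. Sections~\ref{sec:two} and~\ref{sec:many} prove the lower bounds, Section~\ref{sec:main} proves the main result, and Section~\ref{sec:conclusion} lists open questions.

\subsection{Related Work}

\noindent\textbf{Fairness under Private and Common Valuations.}
Bu et al.\ \citep{bu} and Barman et al.\ \citep{barman} show that an allocation can be EF1 both for the agents and for one common valuation. As observed in \citep{barman}, this follows from a theorem of Biswas and Barman \citep{biswas} and needs only the ranking induced by the common valuation. In our terms, these results have $d=1$ and singleton groups.

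The closest work on several common valuations is by Dupr\'e la Tour \citep[Theorem 2]{dupre}. For singleton groups and a prime power $n$, it gives $\ell,c=O(\min\{d,\sqrt{d\log n}\})$ by necklace splitting. For other $n$ the bound has an extra factor $\log m/\log n$, where $m\ge n$ is the number of items. Applied to the members of larger groups, that theorem controls each member's bundle separately, so the resulting $c$ grows with the group size. Our bounds hold for all $n$ and do not grow with the group sizes, which may be unequal.

Manurangsi and Suksompong \citep{ms} use discrepancy theory to obtain partitions that are nearly balanced for many valuations at once. Kawase et al.\ \citep{kawase} give each agent $d$ valuations and guarantee envy-freeness up to $n^2d^2$ items in all of them. They also prove a lower bound linear in $d$ when one removed set must serve every valuation. Our lower bounds allow a different removed set for each valuation.

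\medskip\noindent\textbf{Group Fairness.}
CGEQ1 \citep{wang} is weighted EF1 \citep{chakraborty} between groups that share one valuation, with the group sizes as weights. Scarlett et al.\ \citep{scarlett} combine individual and group envy-freeness when a group's utility comes from its members' valuations. Cembrano et al.\ \citep{cembrano} use iterative rounding to preserve group utilities in two-sided markets, allowing small violations of the capacities.

\medskip\noindent\textbf{Techniques.}
Our proof adapts simultaneous eating \citep{bm}, pseudo-markets with constraints \citep{hz,emz}, and Beck--Fiala rounding \citep{bf} with fractional token counting \citep{bkn}. It uses the first-order condition of Nash welfare, as is common for public goods \citep{fain}. Handing out favorite items in advance to pay for rounding losses is an idea used in \citep{kawase,dupre}. In our setting such advances would themselves unbalance large groups, and Lemma~\ref{lem:eat} shows how to avoid this.

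\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Write $[t]=\{1,\dots,t\}$. An instance has a set $\cO$ of $m$ items and a set $\cN=[n]$ of agents, partitioned into nonempty groups $G_1,\dots,G_k$. Let $w=\min_p|G_p|$. Agent $i$ has a valuation $v_i$, and the allocator has $d\ge1$ valuations $u^1,\dots,u^d$. All of them are nonnegative and additive. A valuation is \emph{binary} if every item has value $0$ or $1$. We write $\bu=(u^1,\dots,u^d)$.

An allocation $\cA=(A_1,\dots,A_n)$ is a partition of $\cO$ into possibly empty bundles, and $B_p=\bigcup_{i\in G_p}A_i$ is the bundle of group $G_p$.

For a vector $x$ indexed by items and a valuation $f$, put $f(x)=\sum_o f(o)x_o$ and $|x|=\sum_o x_o$. The unit vector of item $o$ is $\mathbf 1_o$. We call vectors $x_1,\dots,x_n$ \emph{group-balanced} if
\[
\frac1{|G_p|}\sum_{i\in G_p}\bu(x_i)\in\R^d
\]
is the same for all $p\in[k]$. This property is preserved under sums and scalar multiples.

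\subsection{Fairness Notions}

\begin{definition}[Envy-Freeness up to $\ell$ Items]
An allocation is EF$\ell$ if for all $i,j\in\cN$ there is $X\subseteq A_j$ with $|X|\le\ell$ and $v_i(A_i)\ge v_i(A_j\setminus X)$.
\end{definition}

\begin{definition}[Centralized Group Equitability up to $c$ Items]
An allocation is CGEQ$c$ if for all $s\in[d]$ and $p,q\in[k]$ there is $X\subseteq B_q$ with $|X|\le c$ and
\[
\frac{u^s(B_p)}{|G_p|}\ge\frac{u^s(B_q\setminus X)}{|G_q|}.
\]
\end{definition}

Here $\ell$ and $c$ are nonnegative integers, and the case $d=c=1$ is the notion of \citep{wang}. If the groups have equal size and the allocator's valuations are binary, CGEQ$c$ says that $|u^s(B_p)-u^s(B_q)|\le c$ for all $s,p,q$.

To verify either notion, it is enough to remove items fractionally. Let $A$ be a bundle, $f$ a valuation and $t$ an integer, and let $a\in[0,1]^A$ satisfy $|a|\le t$. The set $X$ of the $\min\{t,|A|\}$ most valuable items of $A$ has $f(X)\ge f(a)$, so
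\begin{equation}\label{eq:remove}
f(A\setminus X)\le\sum_{o\in A}(1-a_o)f(o).
\end{equation}

\section{Two Binary Allocator Valuations}\label{sec:two}

With one binary allocator valuation, an EF1+CGEQ1 allocation always exists \citep[Theorem 3]{wang}. With two, the failure can be of order $n$. The reason is that a single bundle of two items can shut a whole group out of a third of the items.

\begin{theorem}\label{thm:two}
For every $w\ge1$ there is an instance with three groups of size $w$ and two binary allocator valuations in which every EF1+CGEQ$c$ allocation has $c\ge w/4=n/12$.
\end{theorem}

\begin{proof}
Partition the items into classes $O_1,O_2,O_3$ of sizes $w,w,w+1$. The members of $G_p$ value each item of $O_p$ at $1$ and every other item at $2$. Let $u^1$ count the items of $O_1$, and let $u^2$ count the items of $O_1\cup O_2$.

Consider an EF1 allocation. As $m=n+1$, some agent $j$ has at least two items. All agents' values are positive, so EF1 implies that no bundle is empty. Hence $j$ has exactly two items and everyone else has one. Choose $p$ with $A_j\cap O_p=\emptyset$. Each member of $G_p$ values both items of $A_j$ at $2$, so by EF1 she cannot hold just one item of $O_p$. Therefore $B_p\cap O_p=\emptyset$.

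If $p=1$, then $u^1(B_1)=0$, while another group has $u^1$-value at least $w/2$. If $p=3$, then $u^2(B_3)\ge w$, while another group has $u^2$-value at most $w/2$. If $p=2$, let $a=u^1(B_2)=u^2(B_2)$. When $a\ge w/2$, another group has $u^1$-value at most $w/4$. When $a<w/2$, another group has $u^2$-value at least $3w/4$. In every case $c\ge w/4$.
\end{proof}

\begin{remark}
Both $u^1$ and $u^2$ are non-increasing along the order $O_1,O_2,O_3$. So an allocator with a single valuation, of which she knows only the ranking, cannot guarantee EF1+CGEQ$c$ for any $c<n/12$. For singleton groups, the ranking is enough to guarantee $c=1$ \citep[Corollary 1]{barman}.
\end{remark}

\section{Many Binary Allocator Valuations}\label{sec:many}

We next show that the necessary envy grows with $d$, starting with groups of equal size.

\begin{theorem}\label{thm:equal}
Let $w\ge1$. In each of the following cases there is an instance with $k$ groups of size $w$, binary agent valuations and $d$ binary allocator valuations, in which every EF$\ell$+CGEQ$c$ allocation satisfies the stated inequality.
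\begin{enumerate}
\item[(a)] If $d$ is divisible by $4$ and $k=\binom d{d/2}$, then $\ell\ge\frac d4-\frac{dc}{2w}$. In particular, $\ell<d/4$ implies $c\ge 2w/d$.
\item[(b)] If $d$ is a power of two and $k=2d$, then $\ell\ge\frac{\sqrt d}4-\frac{dc}w$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $k$ is even, and hence so is $n=kw$. There are $d$ classes $O_1,\dots,O_d$ of $n/2$ items each, and $u^s$ counts the items of $O_s$. The groups are indexed by a family $\mathcal T$ of $k$ subsets of $[d]$, chosen below. The members of $G_T$ value the items of $\bigcup_{s\in T}O_s$ at $1$ and all others at $0$.

Consider an EF$\ell$+CGEQ$c$ allocation. For each $s$, some group has at most $w/2$ items of $O_s$, so every group has at most $w/2+c$. By averaging, each $G_T$ has a member who values her own bundle at no more than $|T|(\frac12+\frac cw)$. Since $m=dn/2$, some agent $j$ has at least $d/2$ items. Put $b_s=|A_j\cap O_s|-\frac12$. Then EF$\ell$ gives
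\begin{equation}\label{eq:lower}
\ell\ge\sum_{s\in T}b_s-\frac{|T|\,c}{w}\qquad\text{for every }T\in\mathcal T .
\end{equation}

(a) Let $\mathcal T$ consist of all subsets of size $d/2$. Any $d/2$ items of $A_j$ lie in the classes of some $T\in\mathcal T$. For this $T$ we have $\sum_{s\in T}b_s\ge d/2-d/4$, and \eqref{eq:lower} gives the inequality. If $\ell<d/4$, then $\ell\le d/4-1$, so $dc/(2w)\ge1$.

(b) We use the standard Hadamard argument \citep[Section 13.4]{as}. Let $H$ be a $d\times d$ Hadamard matrix, and let $\mathcal T$ consist of the sets $\{s:h_s=1\}$, where $h$ is a row of $H$ or of $-H$. Since $|b_s|\ge\frac12$ for all $s$, we have $\|Hb\|_2^2=d\|b\|_2^2\ge d^2/4$. So one such $h$ has $h\cdot b\ge\sqrt d/2$. As $\sum_sb_s\ge0$, the corresponding set $T$ satisfies $\sum_{s\in T}b_s=\frac12(\sum_sb_s+h\cdot b)\ge\sqrt d/4$. Now apply \eqref{eq:lower}.
\end{proof}

The lower bounds in the last two rows of Table~\ref{tab:results} follow by fixing $c$ and letting $w$ grow. For other values of $d$ and $k$, use the largest admissible smaller instance and add zero valuations.

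\begin{remark}
The obstruction in Theorems~\ref{thm:two} and~\ref{thm:equal} comes from the groups. If the items are partitioned into categories of $n$ items, some EF1 allocation gives each agent exactly one item of each category \citep{biswas}. By cutting each class into categories and padding with dummy items, we can therefore achieve EF1 while any two \emph{individuals} differ by at most one item in each class. For arbitrary binary $u^1,\dots,u^d$, classifying the items by the vector $\bu(o)$ gives EF1+CGEQ$c$ with $c=2^{d-1}\max_p|G_p|$. So for binary allocator valuations and fixed $d$, the linear growth of $c$ in Theorems~\ref{thm:two} and~\ref{thm:equal}(a) is of the right order.
\end{remark}

Unequal sizes create a second, simpler obstruction. A small group must receive something in every valuation for which a large group has more than $c$ valuable items.

\begin{theorem}\label{thm:unequal}
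Let $d,w\ge1$, $c\ge0$ and $n>w+wd(c+1)$. Consider two groups of sizes $w$ and $n-w$ whose members value every item at $1$.
\begin{enumerate}
\item[(a)] There is such an instance with $d$ binary allocator valuations of disjoint supports in which every EF$\ell$+CGEQ$c$ allocation has $\ell\ge\lceil d/w\rceil$.
\item[(b)] If $c<d-1$, there is such an instance with $d$ binary allocator valuations in which no allocation is CGEQ$c$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $d$ classes of $c+1$ items, and let $u^s$ count the items of class $s$. CGEQ$c$ fails if the large group holds a whole class. So the small group holds at least $d$ items, and one of its members holds at least $\lceil d/w\rceil$. Since $m<n$, some agent receives nothing.

(b) Take only $d-1$ such classes, and let $u^d$ count all items. As in (a), the small group must hold at least $d-1\ge c+1$ items. After the removal of $c$ of them, its $u^d$-value per member is at least $1/w$. That of the large group is at most $m/(n-w)<1/w$.
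\end{proof}

\section{Arbitrary Additive Valuations}\label{sec:main}

In this section we prove our main result. Put $r=\min\{d+1,k\}$. The construction, Reserve-Eat-Trade-Round (Algorithm~\ref{alg:main}), has four phases.

Phase~1 gives each group a small reserve of whole items. Phases~2 and~3 divide all other items fractionally, with exact equitability between the groups, and Phase~4 rounds this division. A group's rounding losses are covered by its reserve. An agent's rounding losses are covered by an advance of favorite items, which she receives in Phase~2. Phase~3 produces an envy-free division in which only $r$ linear equations per bundle have to be preserved to keep that bundle unenvied. This replaces one constraint for each of the $n$ agents, and it is the reason why the final bounds do not depend on $n$.

\begin{theorem}\label{thm:main}
Every instance with nonnegative additive valuations, $d$ allocator valuations, and $k$ groups of size at least $w$ has an EF$\ell$+CGEQ$(11d)$ allocation, where
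\[
\ell=7\min\{d+1,k\}+3+\lceil 5d/w\rceil .
\]
In particular, it has an EF$(12d+10)$+CGEQ$(11d)$ allocation.
\end{theorem}

\begin{algorithm}[htb]
\caption{Reserve-Eat-Trade-Round}\label{alg:main}
\KwIn{An instance with additive valuations $v_1,\dots,v_n$ and $u^1,\dots,u^d$}
\KwOut{An allocation as in Theorem~\ref{thm:main}}
\emph{Reserve.} For $p=1,\dots,k$, apply Lemma~\ref{lem:reserve} to the unallocated items to obtain a set $R_p$, and deal $R_p$ out to the members of $G_p$ as evenly as possible. Let $S$ be the set of items left\;
\emph{Eat.} Give each agent $i$ the fractional bundle $z_i$ of Lemma~\ref{lem:eat}, leaving a supply $\rho$\;
\emph{Trade.} Divide $\rho$ into the fractional bundles $x_i$ of Lemma~\ref{lem:trade}\;
\emph{Round.} Round the resulting division of $S$ by Lemma~\ref{lem:round}, with the constraints listed in the proof of Theorem~\ref{thm:main}\;
\end{algorithm}

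We prove one lemma for each phase and then combine them. The first finds $O(d)$ items against which every remaining item is small, even after summing over all $d$ valuations.

\begin{lemma}\label{lem:reserve}
Every set $Q$ of items has a subset $R$ with $|R|\le5d$ such that $u^s(R)=0$ implies $u^s(Q)=0$, and
\[
\sum_{s:\,u^s(R)>0}\frac{u^s(o)}{u^s(R)}\le\frac14\qquad\text{for all }o\in Q\setminus R .
\]
\end{lemma}

\begin{proof}
If $|Q|\le4d$, take $R=Q$. Otherwise let $D=\{s:u^s(Q)>0\}$, and maximize $\sum_{s\in D}\log u^s(z)$ over $z\in[0,1]^Q$ with $|z|=4d$. The uniform vector has finite objective value, so a maximizer $z^*$ has $u^s(z^*)>0$ for all $s\in D$. Let $z$ be a vertex of the polytope
\[
\{z\in[0,1]^Q:\ |z|=4d,\ \bu(z)=\bu(z^*)\},
\]
and let $R=\supp z$. Then $z$ is also a maximizer, and it has at most $d+1$ fractional coordinates. If it has any, then at most $4d-1$ coordinates equal $1$. Hence $|R|\le5d$. Also $u^s(R)\ge u^s(z)>0$ for $s\in D$.

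Let $\sigma(o)=\sum_{s\in D}u^s(o)/u^s(z)$, the partial derivative of the objective at $z$. For $o\in Q\setminus R$ and $o'\in R$, a little mass can be moved from $o'$ to $o$, so $\sigma(o)\le\sigma(o')$. Thus
\[
4d\,\sigma(o)\le\sum_{o'\in R}z_{o'}\sigma(o')=|D|\le d .
\]
The claim follows from $u^s(R)\ge u^s(z)$.
\end{proof}

The second lemma gives each agent four units of items that she likes at least as much as anything left over, without unbalancing the groups.

\begin{lemma}\label{lem:eat}
For every set $S$ of items there are group-balanced vectors $z_1,\dots,z_n\in[0,1]^S$, with $|z_i|\le4r$ and $\rho_o:=1-\sum_iz_{io}\ge0$ for all $o\in S$, that have the following property. Let $M=\supp\rho$ and $\theta_i=\max_{o\in M}v_i(o)$, with $\theta_i=0$ if $M=\emptyset$. Then
\begin{equation}\label{eq:advance}
\sum_{o\in S}z_{io}\min\{v_i(o),\theta_i\}\ge4\theta_i\qquad\text{for all }i\in\cN .
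\end{equation}
\end{lemma}

\begin{proof}
The agents consume the items continuously, starting from one unit of each. An item is \emph{available} while some of it is left. Let $o_i$ be a favorite available item of agent $i$. We claim that there are nonnegative vectors $g_i$, supported on the available items and with $|g_i|=r-1$, such that the vectors $\mathbf 1_{o_i}+g_i$ are group-balanced.

Suppose first that $r=d+1$. Let $K\subseteq\R^d$ be the convex hull of the points $\bu(o)$ for available $o$, and consider the convex sets $\bu(o_i)+dK$ for $i\in\cN$. Any $d+1$ of them, with possibly repeated indices $i_0,\dots,i_d$, contain the point $\bu(o_{i_0})+\dots+\bu(o_{i_d})$, because a sum of $d$ points of $K$ lies in $dK$. By Helly's theorem, all of them contain a common point $\gamma$. So we can choose each $g_i$ with $|g_i|=d$ and $\bu(\mathbf 1_{o_i}+g_i)=\gamma$.

Otherwise $r=k$. Let $a_q=\frac1{|G_q|}\sum_{j\in G_q}\mathbf 1_{o_j}$, and put $g_i=\sum_{q\ne p}a_q$ for $i\in G_p$. Then $|g_i|=k-1$, and the average of $\mathbf 1_{o_i}+g_i$ over any group is $\sum_qa_q$. This proves the claim.

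Let each agent $i$ consume at the rate $\mathbf 1_{o_i}+g_i$, and recompute the rates whenever an item runs out, which happens at most $|S|$ times. Stop at time $4$, or earlier if nothing is left. The consumed vectors $z_i$ are group-balanced and satisfy $|z_i|\le4r$. If $M=\emptyset$, then \eqref{eq:advance} is trivial. Otherwise the process ran until time $4$, and the items of $M$ were available throughout. So $v_i(o_i)\ge\theta_i$ at all times, which gives \eqref{eq:advance}.
\end{proof}

The third lemma divides the leftover supply. All agents choose from a common menu with only $r$ linear constraints besides bounds on the coordinates. A bundle can then be changed freely within the menu without becoming envied.

\begin{lemma}\label{lem:trade}
For every set $M$ of items and every $\rho\in(0,1]^M$, there are group-balanced vectors $x_1,\dots,x_n\in[0,1]^M$ with $\sum_ix_i=\rho$, and subspaces $W_j\subseteq\R^{\supp x_j}$ of codimension at most $r$, such that for all $i,j\in\cN$ and $y\in[0,1]^M$,
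\begin{equation}\label{eq:robust}
y-x_j\in W_j\quad\Longrightarrow\quad v_i(y)\le v_i(x_i).
\end{equation}
Here $\R^{\supp x_j}$ is the space of vectors in $\R^M$ that vanish outside $\supp x_j$.
\end{lemma}

\begin{proof}
Assume $M\ne\emptyset$, and let $\bar x=\rho/n$. We partition the agents into sets $N_1,\dots,N_t$ and define a polytope $Y_0$ as follows.
\begin{itemize}
\item If $r=d+1$, let $t=1$, $N_1=\cN$ and $Y_0=\{y\in[0,2]^M:\bu(y)=\bu(\bar x)\}$.
\item Otherwise let $t=k=r$, $N_q=G_q$ and $Y_0=[0,2]^M$.
\end{itemize}

\emph{Approximate equilibria.} Fix $\varepsilon>0$. For price vectors $\pi=(\pi_1,\dots,\pi_t)$ with $\pi_q\in[-1,1]^M$, define the menu
\[
Y(\pi)=\{y\in Y_0:\ \pi_q\cdot(y-\bar x)\le\varepsilon\text{ for all }q\in[t]\}.
\]
This set is compact and convex, it contains $\bar x$, and the correspondence $Y$ has a closed graph. It is also lower hemicontinuous. Indeed, if $y\in Y(\pi)$ and $0<\tau<1$, then $\tau y+(1-\tau)\bar x$ satisfies the price constraints strictly, so it lies in $Y(\pi')$ for all $\pi'$ near $\pi$. By Berge's maximum theorem and Kakutani's fixed-point theorem, applied on $Y_0^n\times([-1,1]^M)^t$, there are $x^\varepsilon$ and $\pi^\varepsilon$ such that, for all $i$ and $q$,
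\[
x_i^\varepsilon\in\argmax_{y\in Y(\pi^\varepsilon)}v_i(y),\qquad
\pi_q^\varepsilon\in\argmax_{\pi_q\in[-1,1]^M}\ \pi_q\cdot\sum_{j\in N_q}(x_j^\varepsilon-\bar x).
\]
The second condition and the price constraints give
\[
\Big\|\sum_{j\in N_q}(x_j^\varepsilon-\bar x)\Big\|_1=\sum_{j\in N_q}\pi_q^\varepsilon\cdot(x_j^\varepsilon-\bar x)\le n\varepsilon .
\]

\emph{The limit.} Let $\varepsilon\to0$ along a sequence on which each $x_i^\varepsilon$ converges to some $x_i\in Y_0$. Then $\sum_{j\in N_q}x_j=|N_q|\bar x$ for every $q$. So $\sum_ix_i=\rho$, and each $x_i$ lies in $[0,1]^M$. In both cases the vectors $x_i$ are group-balanced.

Let $M_j=\supp x_j$. Let $W_j^\varepsilon$ be the subspace of $\R^{M_j}$ on which $\pi_1^\varepsilon,\dots,\pi_t^\varepsilon$ vanish and, in the first case, $u^1,\dots,u^d$ vanish as well. Its codimension is at most $r$. Pass to a subsequence on which, for each $j$, the dimension of $W_j^\varepsilon$ is constant and orthonormal bases of these spaces converge. The limiting basis spans a subspace $W_j\subseteq\R^{M_j}$ of codimension at most $r$, and each vector of $W_j$ is a limit of vectors of $W_j^\varepsilon$.

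\emph{Proof of \eqref{eq:robust}.} Let $y\in[0,1]^M$ with $y-x_j\in W_j$, and fix $0<\tau<1$. Choose $\delta^\varepsilon\in W_j^\varepsilon$ converging to $\tau(y-x_j)$, and put $y^\varepsilon=x_j^\varepsilon+\delta^\varepsilon$. Outside $M_j$, the vector $y^\varepsilon$ agrees with $x_j^\varepsilon$. On $M_j$, its coordinates converge to those of $(1-\tau)x_j+\tau y$, which lie in $(0,1]$. Hence $y^\varepsilon\in[0,2]^M$ for small $\varepsilon$. Adding $\delta^\varepsilon$ affects none of the other constraints of the menu, so $y^\varepsilon\in Y(\pi^\varepsilon)$. It follows that $v_i(y^\varepsilon)\le v_i(x_i^\varepsilon)$ for every $i$. Let $\varepsilon\to0$ and then $\tau\to1$.
\end{proof}

For the last lemma, let $E$ be a finite set of \emph{edges}, each attached to one item of $S$. An \emph{assignment} is a vector in $[0,1]^E$ whose entries sum to $1$ at each item. We consider finitely many constraints of two kinds. A \emph{floor} is a vector $f\in\R_{\ge0}^E$. A \emph{block} $b$ consists of a set $E_b\subseteq E$, a list of $r_b\ge1$ linear functionals on $\R^E$, and a tolerance $t_b>0$. Floors limit what is lost in rounding, and blocks limit what is gained.

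\begin{lemma}\label{lem:round}
Let $\xi$ be an assignment, and suppose that every edge $e$ satisfies
\begin{equation}\label{eq:load}
\sum_{\text{floors }f}f_e\le\frac12\qquad\text{and}\qquad\sum_{b:\,e\in E_b}\frac{r_b}{t_b}\le\frac12 .
\end{equation}
Then there is an assignment $\chi\in\{0,1\}^E$ such that:
\begin{enumerate}
\item[(i)] $f\cdot\chi\ge f\cdot\xi-1$ for every floor $f$;
\item[(ii)] for every block $b$, there is an assignment $\xi^b$ that agrees with $\xi$ on the functionals of $b$ and satisfies $\sum_{e\in E_b}\chi_e(1-\xi^b_e)\le t_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
We maintain an assignment $\eta$, initially $\xi$, and write $F=\{e:0<\eta_e<1\}$. Coordinates outside $F$ are never changed. All constraints start out active. At the start of each step we permanently release
\begin{itemize}
\item every active floor $f$ with $\sum_{e\in F}f_e\eta_e\le1$, and
\item every active block $b$ with $\sum_{e\in F\cap E_b}(1-\eta_e)\le t_b$, recording $\xi^b=\eta$.
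\end{itemize}

Suppose that some constraint remains active. By \eqref{eq:load},
\begin{align*}
\#\{\text{active floors}\}&\le\sum_{f\text{ active}}\ \sum_{e\in F}f_e\eta_e\le\frac12\sum_{e\in F}\eta_e,\\
\sum_{b\text{ active}}r_b&\le\sum_{b\text{ active}}\frac{r_b}{t_b}\sum_{e\in F\cap E_b}(1-\eta_e)\le\frac12\sum_{e\in F}(1-\eta_e),
\end{align*}
and in at least one of these lines the first inequality is strict. So the active constraints involve fewer than $|F|/2$ linear functionals. An item with an edge in $F$ has at least two such edges, so there are at most $|F|/2$ such items. Hence some nonzero direction supported on $F$ preserves all item sums and all active functionals. Move $\eta$ in this direction until another coordinate reaches $0$ or $1$.

Each step shrinks $F$, so eventually no constraint is active. We then obtain $\chi$ by assigning each item that is still fractional along any one of its edges in $F$.

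Consider $\eta$ and $F$ at the moment when a constraint is released. Its functionals have the same values at $\eta$ as at $\xi$, and $\chi$ agrees with $\eta$ outside $F$. For a floor, this gives $f\cdot\chi\ge f\cdot\eta-\sum_{e\in F}f_e\eta_e\ge f\cdot\xi-1$. For a block, it gives $\sum_{e\in E_b}\chi_e(1-\eta_e)\le\sum_{e\in F\cap E_b}(1-\eta_e)\le t_b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the first three phases of Algorithm~\ref{alg:main}, and keep the notation of the lemmas. Let $C_i$ be the set of reserve items dealt to agent $i$, so that $|C_i|\le\lceil5d/w\rceil$. Put $\lambda^s=u^s(S)/n$. The vectors $z_i+x_i$ are group-balanced and together exhaust $S$, so
\begin{equation}\label{eq:level}
\sum_{i\in G_p}u^s(z_i+x_i)=|G_p|\lambda^s\qquad\text{for all }p\in[k],\ s\in[d].
\end{equation}

\emph{The rounding problem.} Join agent $i$ to item $o$ by an \emph{eating edge} of weight $z_{io}$ if $z_{io}>0$, and by a separate \emph{trading edge} of weight $x_{io}$ if $x_{io}>0$. The weights form an assignment $\xi$. We impose the following constraints, where unspecified entries of a floor are zero.
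\begin{itemize}
\item Each agent $i$ with $\theta_i>0$ has a floor with entry $\min\{v_i(o),\theta_i\}/(4\theta_i)$ on every edge between $i$ and an item $o$.
\item Each group $G_p$ has a floor for every $s$ with $u^s(R_p)>0$. Its entry is $u^s(o)/u^s(R_p)$ on every edge between a member of $G_p$ and an item $o$.
\item Each agent $j$ has a block consisting of her edges, with tolerance $3(r+1)$ and $r+1$ functionals. One is the total weight of her eating edges. The other $r$, some possibly zero, act on her trading edges and have common kernel $W_j$ there.
\item Each group has a block consisting of its members' edges, with tolerance $6d$ and $d$ functionals. The $s$th functional is the total $u^s$-value assigned along these edges.
\end{itemize}
On any edge, the agent's floor contributes at most $\frac14$. The group's floors contribute at most $\frac14$ in total by Lemma~\ref{lem:reserve}, since the items of $S$ were unallocated when $R_p$ was chosen and are not in $R_p$. The two blocks contribute $\frac13+\frac16$. So \eqref{eq:load} holds, and Lemma~\ref{lem:round} yields $\chi$. Let $Z_i$ and $X_i$ be the sets of items that $\chi$ gives to $i$ along eating and trading edges, respectively. The bundles $A_i=C_i\cup Z_i\cup X_i$ form an allocation.

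\emph{Envy.} We first show that
\begin{equation}\label{eq:own}
v_i(A_i)\ge v_i(x_i)\qquad\text{for all }i\in\cN.
\end{equation}
If $\theta_i=0$, then $v_i(x_i)=0$. Otherwise let $f$ be the floor of agent $i$. By \eqref{eq:advance}, and since $v_i(o)\le\theta_i$ on $M$, we have $f\cdot\xi\ge1+v_i(x_i)/(4\theta_i)$. Hence $v_i(A_i)\ge4\theta_i\,(f\cdot\chi)\ge v_i(x_i)$.

Now fix $i,j\in\cN$. Take the assignment that Lemma~\ref{lem:round}(ii) provides for the block of $j$, and let $z'$ and $x'$ be its weights on her eating and trading edges. Then $|z'|=|z_j|\le4r$, $x'-x_j\in W_j$, and
\[
\sum_{o\in Z_j}(1-z'_o)+\sum_{o\in X_j}(1-x'_o)\le3(r+1).
\]
Define $a\in[0,1]^{A_j}$ by $a_o=1$ on $C_j\cup Z_j$ and $a_o=1-x'_o$ on $X_j$. Then
\[
|a|\le|C_j|+|z'|+3(r+1)\le\lceil5d/w\rceil+7r+3=\ell .
\]
By \eqref{eq:remove}, \eqref{eq:robust} and \eqref{eq:own}, some set $X\subseteq A_j$ of at most $\ell$ items satisfies
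\[
v_i(A_j\setminus X)\le\sum_{o\in X_j}x'_ov_i(o)\le v_i(x')\le v_i(x_i)\le v_i(A_i).
\]
So the allocation is EF$\ell$.

\emph{Equitability.} Fix $s\in[d]$ and $p,q\in[k]$. We claim that $u^s(B_p)\ge|G_p|\lambda^s$. If $u^s(R_p)=0$, then $\lambda^s=0$ by Lemma~\ref{lem:reserve}. Otherwise the floor of $G_p$ for $s$ and \eqref{eq:level} give $u^s(B_p\setminus R_p)\ge|G_p|\lambda^s-u^s(R_p)$, which proves the claim.

Next, let $\xi'$ be the assignment that Lemma~\ref{lem:round}(ii) provides for the block of $G_q$. For $o\in B_q\setminus R_q$, let $e(o)$ be the edge along which $\chi$ assigns $o$. Define $a\in[0,1]^{B_q}$ by $a_o=1$ on $R_q$ and $a_o=1-\xi'_{e(o)}$ elsewhere. Then $|a|\le5d+6d=11d$. The assignment $\xi'$ gives $G_q$ the same $u^s$-value as $\xi$ does. So by \eqref{eq:remove} and \eqref{eq:level}, some set $X\subseteq B_q$ of at most $11d$ items satisfies
\[
u^s(B_q\setminus X)\le\sum_{o\in B_q\setminus R_q}\xi'_{e(o)}u^s(o)\le|G_q|\lambda^s .
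\]
Therefore
\[
\frac{u^s(B_q\setminus X)}{|G_q|}\le\lambda^s\le\frac{u^s(B_p)}{|G_p|},
\]
and the allocation is CGEQ$(11d)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For additive valuations, we determined up to constant factors what an allocator with $d$ valuations can promise in every instance: envy-freeness up to $\Theta(d)$ items together with group equitability up to $\Theta(d)$ items. Insisting on EF1 can make the inequity linear in the number of agents, already for two binary valuations. When the groups are few and large, the envy can be bounded independently of $d$.

Three questions remain. First, can the guarantee of Theorem~\ref{thm:main} be achieved in polynomial time? The main obstacle is the fixed point in Lemma~\ref{lem:trade}. Second, for $k$ large groups of equal size and $d\ge k$, the necessary envy lies between $\Omega(\sqrt k)$ and $O(k)$, and we do not know its order. Third, Theorem~\ref{thm:two} leaves $d=1$ as the only case in which EF1 might always be compatible with bounded group inequity. It shows that any proof of this must use the allocator's numerical values and not only her ranking.

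\end{document}
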